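# On the admissible growth of multiplier estimates in a filter-SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region filter-SQP method of Ulbrich [9] avoids the Maratos effect by putting values of the Lagrangian into the filter. Its global convergence theorem assumes bounded multiplier estimates. We determine how far this assumption can be relaxed when iterates and Hessian approximations are bounded and inactive constraints carry small weights. Global convergence persists if the estimates in iteration $k$ are $o(k^{1/(3+2\xi)})$, where $\xi\in\,]0,1[$ is the exponent of the compatibility test. If restoration is called only finitely often, $o(k^{1/3})$ suffices. Both exponents are optimal for all values of the algorithmic constants, as we show by choosing unfavorable multipliers for a regular polynomial problem in two variables. We also construct polynomial problems on which the unmodified multipliers of the subproblems lead the method into an infeasible Newton cycle, from an open set of starting points.

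**Key words.** nonlinear programming, global convergence, filter, SQP, Lagrange multipliers, counterexample

## 1. Introduction

We study how the multiplier estimates affect the global convergence of a filter method for

$$\min f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We write $\ell(x,y)=f(x)+y^Tc(x)$ for the Lagrangian.

Filter methods go back to Fletcher and Leyffer [2]. In the version analyzed by Fletcher, Leyffer, and Toint [3], the filter stores constraint violations and objective values, and multipliers play no role in the convergence theorem. Ulbrich [9] replaced the objective by the Lagrangian and obtained superlinear convergence without second order corrections. The filter entries then depend on the multiplier estimates, and the global result of [3] is recovered in [9] under the hypothesis that these estimates are bounded.

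Later analyses of Lagrangian filters, such as those of Wächter and Biegler [11, Sec. 4.1], Pei et al. [5], and Xu and Shames [12], also work under assumptions that keep the Lagrangian bounded. We know of no result on how fast the estimates in such a filter may grow. The question matters because the local theory in [9] needs estimates that converge to the optimal multiplier, and a bound fixed in advance may exclude that multiplier.

Related questions have been studied for other methods. Powell [6] and Toint [8] allow growing Hessian approximations in trust-region methods. For augmented Lagrangian methods, Kanzow and Steck [4] show by an example that safeguarding the multipliers can be essential, and De Marchi, Hoheisel, and Mehlitz [1] let the safeguard grow.

We keep the hypotheses of [9] that iterates and Hessian approximations are bounded. We also keep its condition on inactive inequalities, with exponent $\zeta=1$; this condition is void for equality constraints. Let $\xi$ and $\psi$ be the exponents in the compatibility and switching tests, and put

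$$\alpha:=\frac1{3+2\xi}\in\left]\tfrac15,\tfrac13\right[.$$

Our results are the following.

- Global convergence holds if the estimates in iteration $k$ are $o(k^{\alpha})$. With finitely many restorations, $o(k^{1/3})$ suffices. For equality constrained problems, truncating least squares multipliers at $k^{1/5}$ therefore preserves both the global and the local result of [9].
- Both exponents are optimal. Suitably chosen estimates of size $\varepsilon_0k^{1/3}$, with $\varepsilon_0>0$ arbitrarily small, cause failure without any restoration. With a suitable restoration, size $\varepsilon_0k^\alpha\log k$ causes failure, and the logarithm can be dropped if $\psi(1+\xi)>1$.
- The multipliers of the quadratic subproblems need a safeguard. Without one, the method can accept full steps forever while approaching an infeasible 2-cycle. With exact Hessians, which are then unbounded, this happens even when $c$ is a polynomial diffeomorphism with constant Jacobian determinant.

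The last examples are in the spirit of the one by Wächter and Biegler [10] for interior point methods.

Section 2 recalls the algorithm. Section 3 proves global convergence under the growth conditions, and section 4 shows that they are sharp. Section 5 treats the multipliers of the subproblems.

## 2. The filter-SQP algorithm with Lagrangian filter entries

At the iterate $(x_k,y_k)$, the subproblem $\mathrm{QP}(x_k,\Delta)$ minimizes $\nabla f(x_k)^Ts+\frac12s^TB_ks$ subject to the linearized constraints of (P) and $\|s\|_\infty\le\Delta$. We denote the negative of its optimal value by $p_k(\Delta)$. This quantity is nondecreasing in $\Delta$.

With $c_{\mathcal I}^+=\max\{c_{\mathcal I},0\}$ and $c_{\mathcal I}^-=\min\{c_{\mathcal I},0\}$, infeasibility is measured by

$$\theta(x,y)=\|c_{\mathcal E}(x)\|^2+\|c^+_{\mathcal I}(x)\|^2+\big(y_{\mathcal I}^Tc_{\mathcal I}^-(x)\big)^2 ,$$

where $\|\cdot\|$ is the Euclidean norm. We abbreviate

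$$t=\theta^{1/2},\qquad w=y^Tc(x)=\ell-f,\qquad \hat p_k(\Delta)=p_k(\Delta)+w_k .$$

A subscript $k$ refers to the iterate and a subscript $+$ to a trial point. Note that

$$|w|\le(\|y\|+1)\,t. \tag{1}$$

The constants of the method are $0<\gamma<\beta<1$, $\sigma,\xi\in\,]0,1[$, $\psi\in\,]\frac12,1]$, and $\kappa_\theta,\kappa_\Delta,\Delta_{\min},\theta_{\max}>0$. A point is *acceptable* to a set of pairs if, for each pair $(\theta_j,\ell_j)$ in the set,

$$\theta\le\beta\theta_j\quad\text{or}\quad \ell+\gamma\theta\le\ell_j. \tag{2}$$

We say accordingly that it is acceptable *by $\theta$* or *by $\ell$*. A radius $\Delta$ is *compatible* if $\mathrm{QP}(x_k,\Delta)$ is feasible and $t_k\le\kappa_\Delta\Delta^{1+\xi}$.

**Algorithm 1** ([9, Algorithm 2]). Begin with $k=1$ and the filter $\{(\theta_{\max},-\infty)\}$.

1. *Restoration.* Obtain a point $(x_k,y_k)$ that is acceptable to the filter, together with a compatible radius $\Delta\ge\Delta_{\min}$.
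2. If $\Delta$ is incompatible, add $(\theta_k,\ell_k)$ to the filter, increase $k$, and return to step 1. Otherwise let $s$ solve $\mathrm{QP}(x_k,\Delta)$.
3. Stop if $s=0$. Otherwise choose a multiplier estimate $y_+$ for $x_+=x_k+s$.
4. If $(x_+,y_+)$ is not acceptable to the filter or not acceptable to $(\theta_k,\ell_k)$, halve $\Delta$ and return to step 2.
5. If $\hat p_k(\Delta)>\kappa_\theta t_k^\psi$ and $\ell_k-\ell_+<\sigma\hat p_k(\Delta)$, halve $\Delta$ and return to step 2.
6. If $\hat p_k(\Delta)\le\kappa_\theta t_k^\psi$, add $(\theta_k,\ell_k)$ to the filter.
7. Take $(x_+,y_+)$ as the next iterate, choose $\Delta\ge\Delta_{\min}$, increase $k$, and return to step 2.

An iteration is of *h-type* if it adds a pair to the filter, and of *f-type* otherwise. We write $\Delta_k$ for the last radius considered in iteration $k$. Deleting dominated pairs does not affect (2), so we never delete any. The initial execution of step 1 is not counted as a restoration. In our examples it returns the starting point.

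**Assumptions (A1)–(A3).**

- (A1) A compact convex set $X$ contains all iterates and trial points.
- (A2) $f$ and $c$ are $C^2$ on a neighborhood of $X$.
- (A3) The symmetric matrices $B_k$ are bounded.

**Assumption (M).** There are a nondecreasing sequence $M_k\ge1$ and a constant $M_L$ with the following properties. The estimate $y_k$ and all estimates $y_+$ of iteration $k$ have norm at most $M_k$ and nonnegative components in $\mathcal I$. Moreover, $|(y_+)_{\mathcal I}^Tc^-_{\mathcal I}(x_+)|\le M_L\Delta^2$.

For constant $M_k$, this is assumption (A6) of [9] with $\zeta=1$, a value that is admissible for all $\xi$ and $\psi$.

**Theorem 1** ([9, Thm. 3]). *If (A1)–(A3) and (M) hold with bounded $M_k$, then one of the following occurs:*

- (A) *A restoration is unsuccessful.*
- (B) *Some iterate is a Kuhn–Tucker (KT) point.*
- (C) *Some accumulation point is feasible and is either a KT point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ).*

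We say that a run *fails* if none of (A), (B), (C) occurs. We will need the following property of the subproblems, in which $h=\|c_{\mathcal E}\|_1+\|c^+_{\mathcal I}\|_1\le\sqrt m\,t$.

**Lemma 1** ([3, Lem. 5]). *Let (A1)–(A3) hold, and let $x^\circ\in X$ be a feasible point that satisfies MFCQ and is not a KT point. Then there are $\varepsilon,\mu,\kappa>0$ and a neighborhood of $x^\circ$ such that, for $x_k$ in this neighborhood and $\mu h(x_k)\le\Delta\le\kappa$, the problem $\mathrm{QP}(x_k,\Delta)$ is feasible and $p_k(\Delta)\ge\varepsilon\Delta$.*

## 3. Global convergence with unbounded multipliers

Let $R_N$ be the number of iterations $k\le N$ that end with a restoration. The purpose of this section is to prove the following theorem.

**Theorem 2.** *Let (A1)–(A3) and (M) hold. If the run fails, then there is a constant $C$ such that*

$$N\le CM_N\,(M_N^2+R_N),\qquad R_N\le CM_N^{2+2\xi}\qquad\text{for all }N. \tag{3}$$

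*Hence one of (A), (B), (C) occurs under either of the following conditions:*

1. $\liminf_{k\to\infty} M_k/k^{\alpha}=0$.
2. $\liminf_{k\to\infty} M_k/k^{1/3}=0$, *and restoration is called only finitely often.*

We first show that the radii of a failing run stay above a multiple of $1/M_N$. We then count the iterations that can undo the progress made with such radii.

### 3.1. A lower bound for the trust-region radius

By Taylor's theorem, (M), and (1), there is $C_0\ge1$ such that every trial point satisfies

$$t_+\le C_0\Delta^2,\qquad f_k-f_+\ge p_k(\Delta)-C_0\Delta^2,\qquad \ell_k-\ell_+\ge\hat p_k(\Delta)-3C_0M_k\Delta^2, \tag{4}$$

and $p_k(\Delta)\le C_0\Delta$ for $\Delta\le1$. Until the end of the proof of Theorem 2 we consider a failing run.

**Lemma 2.** *Every inner loop is finite, and $t_k>0$ in every h-type iteration.*

*Proof.* We argue by induction on $k$, as in [9, Lem. 9]. If $t_k>0$, all small radii are incompatible, so the loop is finite.

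If $t_k=0$, then $x_k$ is feasible, $w_k=0$, and all radii are compatible. As $x_k$ is not a KT point, Farkas' lemma gives a descent direction in the linearized cone. Thus $\hat p_k(\Delta)\ge\varepsilon_k\Delta$ for small $\Delta$, with some $\varepsilon_k>0$. By monotonicity, $\hat p_k(\Delta)>0=\kappa_\theta t_k^\psi$ for all $\Delta$, so no pair is added. The finitely many filter entries have $\theta_j>0$. Hence (4) shows that small radii pass steps 4 and 5. ∎

In particular, the run has infinitely many iterations.

**Lemma 3.** *There are $K$, $\varepsilon\in\,]0,1]$, and $0<\kappa\le\min\{1,\Delta_{\min}\}$ such that the following holds for $k\ge K$.*

1. *If $t_k\le\kappa_\Delta\min\{\Delta,\kappa\}^{1+\xi}$, then $\Delta$ is compatible and $p_k(\Delta)\ge\varepsilon\min\{\Delta,\kappa\}$.*
2. *If $\Delta\le\kappa$ is compatible, then $f_k-f_+\ge\varepsilon\Delta/2$.*

*Proof.* The feasible accumulation points form a compact, possibly empty, set, and Lemma 1 applies to each of them. Cover this set by finitely many of the resulting open neighborhoods, and take common constants $\varepsilon,\mu,\kappa$. By compactness there are $K$ and $t^\circ>0$ such that $x_k$ lies in one of these neighborhoods whenever $k\ge K$ and $t_k\le t^\circ$.

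Reduce $\kappa$ until $\kappa_\Delta\kappa^{1+\xi}\le t^\circ$, $\mu\sqrt m\,\kappa_\Delta\kappa^\xi\le1$, and $C_0\kappa\le\varepsilon/2$. Then part 1 follows from Lemma 1 and monotonicity, and part 2 follows from part 1 and (4). ∎

Fix $N\ge K$ and write $M=M_N$. In this section, $C$ denotes positive constants that do not depend on $N$.

**Lemma 4.** *For $K\le k\le N$ we have $\Delta_k\ge1/(CM)$. If such an iteration ends with a restoration, then $t_k\ge1/(CM^{1+\xi})$.*

*Proof.* For $\eta>0$ put $\delta=\eta/M$ and $t_*=4C_0\delta^2/\sqrt\beta$. Since $\delta\le\eta$, $M\delta=\eta$, $\xi<1$, and $2\psi>1$, we can fix $\eta$ independently of $N$ such that

$$2\delta\le\kappa,\qquad t_*^2\le\theta_{\max},\qquad t_*\le t_j\ \text{ for all h-type iterations } j<K,$$

$$t_*\le\kappa_\Delta\delta^{1+\xi},\qquad 2Mt_*+\kappa_\theta t_*^\psi<\frac{\varepsilon\delta}2,\qquad 12C_0\eta\le(1-\sigma)\varepsilon,\qquad 2\gamma t_*^2\le\sigma\varepsilon\delta .$$

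For a compatible radius $\Delta\le2\delta$, (4) now gives

$$t_+\le\sqrt\beta\,t_*,\qquad\text{and}\qquad \hat p_k(\Delta)\ge\frac{\varepsilon\Delta}2\ \Longrightarrow\ \ell_k-\ell_+\ge\sigma\hat p_k(\Delta). \tag{5}$$

We show by induction that all filter entries satisfy $t_j\ge t_*$, and we bound $\Delta_k$ along the way. The claim holds at the beginning of iteration $K$.

Suppose first that $t_k<t_*$. By Lemma 3 and (1), every $\Delta\ge\delta$ is compatible and satisfies

$$\hat p_k(\Delta)\ge\varepsilon\min\{\Delta,\kappa\}-2Mt_*>\tfrac\varepsilon2\min\{\Delta,\kappa\}+\kappa_\theta t_k^\psi .$$

For $\Delta\in[\delta,2\delta]$, (5) shows that the trial point is acceptable to the filter and passes step 5. It is acceptable to the current pair because $\ell_k-\ell_+\ge\sigma\varepsilon\delta/2\ge\gamma\theta_+$. Halving cannot skip $[\delta,2\delta]$. Hence $\Delta_k\ge\delta$ and the iteration is of f-type.

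Now suppose that $t_k\ge t_*$, so that the induction claim is preserved in any case. By (5), every compatible $\Delta\le2\delta$ passes step 4. If it is rejected in step 5, then $0<\hat p_k(\Delta)<\varepsilon\Delta/2$. Since $\varepsilon\Delta\le p_k(\Delta)\le C_0\Delta$, this implies

$$\frac{\varepsilon\Delta}{2}<-w_k<C_0\Delta. \tag{6}$$

If $\Delta_k<\delta$, then (6) holds both for a radius in $[\delta,2\delta[$ and for $2\Delta_k$. Thus $\varepsilon\delta/2<2C_0\Delta_k$.

In all cases $\Delta_k\ge\varepsilon\delta/(4C_0)$. The second assertion follows from part 1 of Lemma 3. ∎

### 3.2. Counting the iterations

The next lemma is a quantitative form of the feasibility argument in [3, Lem. 1].

**Lemma 5.** *For $\tau>0$, at most $C(\tau^{-2}+M\tau^{-1})$ h-type iterations $k\le N$ have $t_k\ge\tau$. The constant does not depend on $\tau$.*

*Proof.* Let $\tau_i=\tau\beta^{-i/2}$ for $i\ge0$, and consider the h-type iterations with $\tau_i\le t_k<\tau_{i+1}$. There are none unless $\tau_i^2\le\theta_{\max}$. If $j<k$ are two of them, then $\theta_k>\beta\theta_j$, and (2) forces $\ell_k\le\ell_j-\gamma\tau_i^2$. By (1), all of them satisfy $|\ell_k|\le C(1+M\tau_i)$. Their number is therefore at most $C(1+M\tau_i)\tau_i^{-2}$. Summation over $i$ gives the result. ∎

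Put $\bar t=\kappa_\Delta\kappa^{1+\xi}$ and $\omega=\min\{\varepsilon\kappa/2,\ \kappa_\theta\bar t^{\,\psi}\}$. Choose $\nu>0$ with

$$\nu\le\bar t,\qquad \kappa_\theta\nu^\psi<\omega,\qquad 16\nu\le\sigma\omega .$$

We call an index $k\in[K,N]$ *quiet* if $t_k\le\nu/M$. In this case $|w_k|\le2\nu$. We call it *major* if iteration $k$ ends with a restoration, or if it is of h-type and not quiet.

An index that is neither quiet nor major belongs to an f-type iteration. Since $\psi\le1$, it satisfies

$$\ell_k-\ell_{k+1}\ge\sigma\hat p_k(\Delta_k)>\sigma\kappa_\theta(\nu/M)^\psi\ge\frac1{CM}. \tag{7}$$

Neither $f$ nor $\ell$ need be monotone between major indices. Nevertheless, these stretches are short.

**Lemma 6.** *A block of consecutive indices in $[K,N]$, none of which is major, has length at most $CM$.*

*Proof.* First consider a string of consecutive indices of the block, none of which is quiet. By (A1)–(A3), there is $C_1$ with

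$$|\hat p_k(\Delta_k)-\ell_k|=|p_k(\Delta_k)-f_k|\le C_1 .$$

Along the string, $\ell_k$ decreases and $\hat p_k(\Delta_k)>0$, so that $-C_1<\ell_k\le CM$. While $\ell_k\ge C_1+1$, each iteration lowers $\ell$ by at least $\sigma$. Afterwards $\ell_k$ lies in an interval of length $2C_1+1$, and (7) applies. Hence the string has length at most $CM$.

It remains to bound the distance from the first to the last quiet index of the block. As $f$ is bounded on $X$, it suffices to prove

$$f_j-f_k\ge\frac{k-j}{CM} \tag{8}$$

for successive quiet indices $j<k$ of the block. If $\Delta_i\le\kappa$ for all $j\le i<k$, then (8) follows from Lemmas 3 and 4. Otherwise, let $i$ be the first index in this range with $\Delta_i>\kappa$. Then $f_i\le f_j$ by Lemma 3.

We claim that

$$w_i\ge-\omega\quad\Longrightarrow\quad \text{iteration } i \text{ is of f-type and }\ \ell_i-\ell_{i+1}\ge\sigma\omega. \tag{9}$$

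If $t_i\le\bar t$, Lemma 3 gives $\hat p_i(\Delta_i)\ge\varepsilon\kappa-\omega\ge\omega$. For quiet $i$, this exceeds $\kappa_\theta t_i^\psi$, so the iteration is of f-type. For other $i$, it is of f-type because $i$ is not major. If $t_i>\bar t$, then $i$ is not quiet, the iteration is of f-type, and $\hat p_i(\Delta_i)>\kappa_\theta\bar t^{\,\psi}\ge\omega$. This proves (9).

Next we show that $\ell_j\ge\ell_{j+1}\ge\dots\ge\ell_k$. If $k=j+1$, then $i=j$ and (9) applies. If $k>j+1$, then $t_{j+1}>t_j$, so step 4 enforces $\ell_{j+1}\le\ell_j$. The remaining inequalities follow from (7).

Let $G=\ell_j-\ell_k$. If $w_i\ge-\omega$, then $G\ge\sigma\omega$ by (9). If $w_i<-\omega$, then

$$\ell_k\le\ell_i<f_i-\omega\le f_j-\omega\le\ell_j+2\nu-\omega .$$

In both cases $G\ge\sigma\omega/2$, and hence $f_j-f_k\ge G-4\nu\ge G/2$. Moreover, (7) gives $G\ge(k-j-1)/(CM)$. The two lower bounds on $G$ imply (8). ∎

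**Proof of Theorem 2.** Lemmas 4 and 5 give $R_N\le CM^{2+2\xi}$. By Lemma 5 with $\tau=\nu/M$, there are at most $R_N+CM^2$ major indices. They divide $[K,N]$ into blocks to which Lemma 6 applies. This proves (3) for $N\ge K$, and smaller $N$ are covered by increasing $C$.

A failing run thus satisfies $N\le CM_N^{3+2\xi}$ for all $N$. If $R_N$ is bounded, it satisfies $N\le CM_N^3$. These inequalities contradict conditions 1 and 2, respectively. ∎

### 3.3. A safeguard that does not depend on the problem

**Corollary 1.** *Let $\mathcal I=\emptyset$ and let (A1)–(A3) hold. Let $Y(x)$ be the minimum norm minimizer of $\|\nabla_x\ell(x,\cdot)\|$. Suppose that each estimate generated in iteration $k$ at a point $x$ is the projection of $Y(x)$ onto the ball of radius $k^{1/5}$ about the origin. Then one of (A), (B), (C) occurs.*

*Suppose in addition that $x_k\to\bar x$ with $x_k\ne\bar x$, where $\bar x$ is a KT point with linearly independent constraint gradients that satisfies the second order sufficient condition. If $B_k=\nabla_{xx}\ell(x_k,Y(x_k))$ for large $k$, then the convergence is q-superlinear.*

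*Proof.* The first assertion follows from Theorem 2, since $1/5<\alpha$.

For the second, [9, Thm. 2] gives q-superlinear convergence to such a point provided that, in a neighborhood of $\bar x$, the estimates and the Hessians of the Lagrangian are formed with a Lipschitz function that is exact at $\bar x$. The function $Y$ is $C^1$ near $\bar x$ and exact at $\bar x$. It is bounded there, so the projection is inactive near $\bar x$ for all large $k$. Shrinking the neighborhood excludes the finitely many earlier iterates. ∎

## 4. Sharpness of the growth conditions

Fix the constants of Algorithm 1 and any $r\ge\Delta_{\min}/3$. For $a>0$ consider the problem in $x=(u,v)$

$$\min\ \tfrac a2u^2\quad\text{subject to}\quad v-\frac{u^3}{24r^2}=0. \tag{10}$$

The constraint gradient never vanishes. The origin is the only KT point, and it satisfies the second order sufficient condition. We use $B_k=0$, begin every iteration with $\Delta=3r$, and start from the feasible point $x^R=(2r,r/3)$ with multiplier $0$.

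**Theorem 3.** *Let $\varepsilon_0>0$. In each of the following cases, $a$ and the multiplier estimates can be chosen such that the run on (10) is infinite, satisfies (A1)–(A3), and has $\theta_k\to0$ and $|u_k|\ge r$ for all $k$. In particular, the run fails. The stated bounds hold for all estimates of iteration $k$, for all large $k$.*

1. *Restoration is never called, and $|y|\le\varepsilon_0k^{1/3}$.*
2. *Provided that $\psi(1+\xi)>1$: restoration always returns $(x^R,0)$, and $|y|\le\varepsilon_0k^{\alpha}$.*
3. *For arbitrary $\psi$ and $\xi$: restoration always returns $(x^R,0)$, and $|y|\le\varepsilon_0k^{\alpha}\log k$.*

Thus every sequence with $\liminf M_k/k^{1/3}>0$ eventually bounds the multipliers of a failing run without restoration. If $\psi(1+\xi)>1$, condition 1 of Theorem 2 is necessary in the same sense. Part 3, which is proved in the appendix, shows that the exponent $\alpha$ is always optimal.

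### 4.1. Prescribing the steps

Each run consists of stages $i=1,2,\dots$ with parameters $\delta=\delta_i=q^{i-1}\delta_1$. Here $q\le\beta/64$ is a fixed power of $1/2$, and $\delta_1$ is *dyadic*, by which we mean of the form $3r2^{-j}$ with $j\ge0$. The radii tried by the algorithm are dyadic.

In this section, $C$ depends only on $r$, $q$, and the constants of the algorithm, and not on $a$. We choose $\delta_1$ small after $a$ has been fixed, and we use inequalities between different powers of $\delta$ without further comment.

Write $z=|u|$ and $\phi(z)=az^2/2$. All iterates will satisfy

$$r+\delta\le z\le2r,\qquad t_k\le C\delta^{2/3}.$$

They are therefore acceptable to $(\theta_{\max},-\infty)$, all trial points are bounded, and $\theta_k\to0$.

Since $t_k$ is small, $t_k\le\kappa_\Delta\Delta^{1+\xi}$ implies $t_k\le\Delta/2$. The linearized constraint gives $|s_v|\le t_k+|s_u|/2$. Hence $\Delta$ is compatible exactly when $t_k\le\kappa_\Delta\Delta^{1+\xi}$. The solution of the subproblem then has $s_u=-\Delta\operatorname{sign}u$, and

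$$z_+=|z-\Delta|,\qquad p_k(\Delta)=az\Delta,\qquad t_+=\frac{\Delta^2(3z-\Delta)}{24r^2}. \tag{11}$$

In particular,

$$\frac{\Delta^2}{16r}\le t_+\le\frac{\Delta^2}{4r}\quad\text{if }\Delta\le\tfrac32r,\qquad\qquad t_+=\tfrac98(z-r)\quad\text{if }\Delta=3r. \tag{12}$$

Since $t_+>0$, any value of $w_+$ can be prescribed, by a multiplier with $|y_+|=|w_+|/t_+$.

To *veto* a radius $\Delta\ge\delta$ means to prescribe $w_+=az\Delta$. By (12) we have $t_+\ge\Delta\delta/(16r)$. A veto therefore gives

$$|y_+|\le\frac{32ar^2}\delta,\qquad \ell_+=\phi(z)+\tfrac a2\Delta^2>\phi(z). \tag{13}$$

If $w_k\le0$ and $\hat p_k(\Delta)>\kappa_\theta t_k^\psi$, a vetoed radius is rejected, at the latest in step 5.

**Lemma 7.** *Let $D\in[\delta,2\delta^{1/3}]$ be dyadic, and let $y_k=0$ and $t_k\le D^2/r$. Veto all radii larger than $D$, and prescribe some $w_+\le0$ for the radius $D$. If the resulting trial point is acceptable to the filter, then it becomes the next iterate, and the iteration is of f-type.*

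*Proof.* Since $\xi<1$ and $2\psi>1$, every $\Delta\ge D$ is compatible and has $\hat p_k(\Delta)\ge arD>\kappa_\theta t_k^\psi$. So the larger radii are rejected. For the radius $D$,

$$\ell_k-\ell_+\ge azD-\tfrac a2D^2\ge\sigma azD\ge\gamma\theta_+ ,$$

and the trial point passes the remaining tests. ∎

We call such an iteration a *$D$-step*. Unless stated otherwise, it uses $y_+=0$.

### 4.2. Failure without restoration

**Proof of Theorem 3, part 1.** A stage consists of the cycles $n=1,\dots,\lceil a/\delta^2\rceil$. Each cycle has three parts: a slow descent, a jump across the solution, and a landing. Cycle $n$ adds exactly one pair to the filter, and this pair satisfies

$$\delta\le t\le3\delta,\qquad \ell=\bar\ell_n:=-6ar^2-9n\delta^2. \tag{14}$$

A cycle begins at an iterate with $y_k=0$ and $z\ge2r-C\sqrt\delta$ that was reached with a dyadic radius $D_0\in[\delta,C\sqrt\delta]$. The very first cycle begins at $x^R$, and there we put $D_0=\delta$.

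*Descent.* Take $D_l$-steps with $D_l=\max\{2^{-l}D_0,\delta\}$, $l=1,2,\dots$, until $z\in[r+\delta,r+2\delta[$. The hypothesis $t_k\le D_l^2/r$ of Lemma 7 follows from (12).

In the very first cycle, acceptability to the filter is clear. In later cycles all filter entries have $\ell_j<0\le\ell_k$, so the current iterate is acceptable to them by $\theta$. The radii and $z$ do not increase, so (11) gives $t_+\le t_k$. Hence the trial point is acceptable by $\theta$ as well.

The steps with $D_l>\delta$ have total length less than $D_0$. The descent therefore takes at least $r/(2\delta)$ iterations.

*Jump.* For the first radius $\Delta=3r$, prescribe $\ell_+=\bar\ell_n$. By (12), $\delta\le t_+\le3\delta$. Since $|\bar\ell_n|\le Ca$, we obtain $|y_+|\le Ca/\delta$.

The trial point is acceptable by $\ell$ to the current pair and to the pairs of the present stage. It is acceptable by $\theta$ to the pairs of earlier stages, since $3q\le\sqrt\beta$. Moreover,

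$$\kappa_\theta t_k^\psi<\hat p_k(3r)\le6ar^2\le\ell_k-\ell_+ .$$

So the step is accepted and is of f-type. The new iterate has $z\in\,]2r-2\delta,2r-\delta]$.

*Landing.* Now $w_k<-6ar^2$, so $\hat p_k(\Delta)<0$ for all compatible $\Delta\le3r$. Use $y_+=0$ for every radius. Then $\ell_+\ge0$, and a trial point passes step 4 exactly when $t_+\le\sqrt\beta\,\tau$. Here $\tau\in[\delta,3\delta]$ is the smallest value of $t$ among the filter entries and the current pair.

By (12), the largest dyadic radius $D_0$ with this property lies in $[\sqrt\delta/C,\ C\sqrt\delta]$. All radii $\Delta\ge D_0$ are compatible, because $t_k\le3\delta$ and $\xi<1$. Thus $D_0$ is accepted in an h-type iteration, which adds the pair (14). The new iterate is a valid beginning of the next cycle, also when a new stage starts.

All multipliers of stage $i$ are bounded by $Ca/\delta_i$. For $i\ge2$, the preceding stage has at least $a/(C\delta_i^3)$ iterations. In iteration $k$ of stage $i$ we therefore have

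$$|y|\le Ca\,(k/a)^{1/3}=Ca^{2/3}k^{1/3}.$$

It remains to choose $a$ with $Ca^{2/3}\le\varepsilon_0$. ∎

### 4.3. Failure with restoration

Let $L$ be the smallest power of two with $\sqrt\beta L^2\ge4$, so that $L\ge4$. In each stage, let $\rho$ be the smallest dyadic radius with

$$\frac{\rho^2}{16r}\ge\kappa_\Delta(2L\delta)^{1+\xi}.$$

Then $\rho^2$ is of exact order $\delta^{1+\xi}$, and $\rho\ge L\delta$. The following facts are consequences of (12).

- (F1) After a $\rho$-step, every compatible radius is at least $2L\delta$.
- (F2) A trial point of radius $\delta$ is acceptable by $\theta$ to the pair of any iterate that was reached with a radius in $[L\delta,\frac32r]$.
- (F3) A trial point of radius $\rho$ is acceptable by $\theta$ to the pair of any iterate reached by a $\rho$-step of an earlier stage.

For (F3), note that $\rho_{i+1}^2\le4q\rho_i^2\le\sqrt\beta\rho_i^2/4$.

**Proof of Theorem 3, part 2.** Put $\bar\ell_n=\phi(\frac32r)-n\rho^4/r^2$. A stage has one cycle for each $n\ge1$ with $\bar\ell_n\ge\phi(\frac54r)$. Their number is at least $a/(C\delta^{2+2\xi})$. Each cycle begins at $(x^R,0)$ and adds one pair, which belongs to an iterate reached by a $\rho$-step.

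In cycle $n$, take $\delta$-steps as long as $\phi(z-\delta-\rho)\ge\bar\ell_n$. They are acceptable by (F2), and there are at least $r/(4\delta)$ of them.

Then take a $\rho$-step with $\ell_+=\bar\ell_n$. The stopping rule gives $-2ar\delta\le w_+\le0$, and thus $|y_+|\le Ca/\delta$. The trial point is acceptable by $\ell$ to the pairs of the present stage, since $\theta_+\le\rho^4/r^2$. It is acceptable to the other pairs by (F3).

In the following iteration, veto every compatible radius. By (F1) and $\psi(1+\xi)>1$,

$$\hat p_k(\Delta)\ge 2Lar\delta-2ar\delta\ge6ar\delta>\kappa_\theta t_k^\psi .$$

All compatible radii are therefore rejected. The current pair enters the filter, and restoration returns $(x^R,0)$. This point has $\theta=0$, so it is acceptable and all radii are compatible.

A stage has at least $a/(C\delta^{3+2\xi})$ iterations and uses multipliers bounded by $Ca/\delta$. As in part 1, this gives $|y|\le Ca^{1-\alpha}k^\alpha$ from the second stage on. Choose $a$ with $Ca^{1-\alpha}\le\varepsilon_0$. ∎

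## 5. Failure with the multipliers of the subproblems

The estimates in section 4 were designed to obstruct the algorithm. We now show that the standard estimates can also cause failure.

**Theorem 4.** *Fix the constants of Algorithm 1, and let $y_+$ always be the multiplier of the linearized constraints in $\mathrm{QP}(x_k,\Delta)$. In each of the following settings there is a polynomial problem with two variables and two equality constraints, whose only feasible point has a nonsingular constraint Jacobian, such that for an open set of starting points $(x_1,y_1)$ every full step is accepted and $x_k$ approaches a 2-cycle of infeasible points. The open set contains points with $y_1=0$.*

1. *$B_k=0$. Here (A1)–(A3) hold.*
2. *$B_k=\nabla_{xx}\ell(x_k,y_k)$. Here $c$ is a diffeomorphism of $\mathbb R^2$ with constant Jacobian determinant, and the matrices $B_k$ are unbounded.*

*Proof.* In both examples the Jacobian is square and nonsingular along the run. Hence $s$ is the Newton step for $c=0$, and

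$$\nabla f(x_k)+B_ks+\nabla c(x_k)\,y_+=0. \tag{15}$$

Replacing $f(x)$ and $c(x)$ by $f(x/\tau)$ and $\tau c(x/\tau)$ multiplies $s$ and $t$ by $\tau$, and leaves $\ell$ and $\hat p$ unchanged. Our orbits are bounded. By taking $\tau$ small, we may thus assume that the trust region is inactive, that all radii $\Delta\ge\Delta_{\min}$ are compatible, and that

$$\theta\le\beta\theta_{\max},\qquad\gamma\theta\le1,\qquad\kappa_\theta t^\psi\le1 .$$

We compute in the unscaled variables $x=(u,v)$ and write $y=(\lambda_1,\lambda_2)$.

*Part 1.* Let $\pi(u)=u^3-2u+2$, whose Newton map has the well known attracting cycle $\{0,1\}$, see [7]. With $b(u)=1-(1-u)^3$, put

$$f=-14u-v,\qquad c_1=\pi(u),\qquad c_2=\beta^{-1/2}\,b(u)\big(v+b(u)\pi(u)\big).$$

The polynomial $\pi$ has exactly one real root. This root is simple, and $b$ does not vanish there. So the feasible point is unique and has a nonsingular Jacobian. The Newton step and (15) give

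$$u_+=\frac{2u^3-2}{3u^2-2},\qquad v_+=-b's_u\Big(\frac vb+2\pi\Big),$$

$$\lambda_{1,+}=-b+\frac{14-b'(v/b+2\pi)}{\pi'},\qquad \lambda_{2,+}=\frac{\sqrt\beta}{b},$$

where $b$, $\pi$, and their derivatives are evaluated at $u$.

Start in $W=\{0<u<\eta,\ |v|<u^{3/2}\}$ with $\|y_1\|<\eta$. Below, $o(1)$ denotes terms that tend to zero uniformly as $\eta\to0$. A step from $W$ has $p_k=2+o(1)$ and leads to

$$u_+=1+\tfrac32u^2+O(u^3),\qquad v_+=-12+O(u^{1/2}),\qquad \ell_+=-\frac{11+o(1)}{3u}.$$

There $\theta_+=1+121/\beta+o(1)$. The next step leads to

$$u_{++}=(9+o(1))u^2,\qquad v_{++}=O(u^4),\qquad \theta_{++}=4+o(1),\qquad w_{++}=26+o(1).$$

For small $\eta$ this point lies in $W$ again, and the Newton orbit approaches the cycle $\{(0,0),(1,-12)\}$.

At the iterates in $W$ we have $1<\hat p_k<29$. The new value $\ell_+$ lies more than $29$ below all earlier values of $\ell$. So these steps are accepted and are of f-type.

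At the other iterates we have $\hat p_k<0$, and only their pairs enter the filter. The points of $W$ are acceptable to all these pairs by $\theta$. So the steps back to $W$ are accepted as well.

*Part 2.* Now let

$$\pi(u)=\tfrac14\big(u^3-(u^2-1)^2\big),\qquad \chi(d)=d^4-6d^2-3-\tfrac18(3d^5-10d^3+15d),$$

and put

$$f=u,\qquad c_1=d:=v-\pi(u),\qquad c_2=u-\chi(d).$$

The map $c$ has a polynomial inverse and Jacobian determinant $-1$. We need the following values.

| argument | $\pi$ | $\pi'$ | $\pi''$ | $\chi$ | $\chi'$ | $\chi''$ |
|---|---|---|---|---|---|---|
| $1$ | $1/4$ | $3/4$ | $-1/2$ | $-9$ | $-8$ | $0$ |
| $-1$ | $-1/4$ | $3/4$ | $-7/2$ | $-7$ | $8$ | $0$ |

In the coordinates $(u,d)$, the Newton step is

$$u_+=\chi(d)-d\chi'(d),\qquad d_+=\pi(u)+\pi'(u)(u_+-u)-\pi(u_+). \tag{16}$$

It exchanges $(1,1)$ and $(-1,-1)$, where $c=(1,10)$ and $c=(-1,6)$, respectively.

Let $V_\pm=\{|u\mp1|\le\eta,\ |d\mp1|\le8\eta\}$. On $V_\pm$ we have $|u_+\pm1|=O(\eta^2)$ and $|d_+\pm1|\le7\eta+O(\eta^2)$. For small $\eta$, each of these sets is thus mapped into the interior of the other. The second iterate of (16) has derivative zero on the cycle, so the orbits approach the cycle.

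Equation (15) becomes

$$\lambda_{2,+}=-1+(\lambda_1-\chi'\lambda_2)\,\pi''s_u,\qquad \lambda_{1,+}=\chi'\lambda_{2,+}-\chi''d\,\lambda_2, \tag{17}$$

and we have $s^TB_ks=-(\lambda_{2,+}+1)s_u-\lambda_2\chi''d^2$. Suppose that

$$x_k\in V_\pm,\qquad y_k=-\mu\,(\pm8+e,\ 1),\qquad \mu\ge\tfrac12,\quad|e|\le1. \tag{18}$$

Then $-20\mu\le w_k\le-12\mu$. By (17), the number $\mu_+=-\lambda_{2,+}$ equals $1+(16+e)\mu+O(\eta\mu)$ on $V_+$, and $1+7(16-e)\mu+O(\eta\mu)$ on $V_-$.

Hence $\mu_+\ge14\mu$, the trial point satisfies (18) with the opposite sign, and $|s^TB_ks|\le3\mu_+$. It follows that

$$\ell_k-\ell_+\ge-3-20\mu+12\mu_+\ge1,\qquad \ell_k-\ell_+-\hat p_k=\tfrac12s^TB_ks-w_+>0 .$$

If $x_1\in V_+$ and $\|y_1\|<\eta$, then the first trial point satisfies (18) with $\mu=1+O(\eta)$. In this case $\ell_1-\ell_+=16+O(\eta)$ and $\hat p_1=2+O(\eta)$.

So every step lowers $\ell$ by at least $\max\{1,\hat p_k\}$. It is therefore acceptable by $\ell$ to the pairs of all earlier iterates, and it passes step 5. Finally, $|s^TB_ks|=(2+O(\eta))\mu_++O(1)\to\infty$, so the matrices $B_k$ are unbounded. ∎

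*Remark 1.* The inclusions and inequalities in part 2 persist under perturbations of $f$ and $c$ that are sufficiently small in $C^2$ near $V_+\cup V_-$. For all these problems, the iterates remain in $V_+\cup V_-$ and are bounded away from feasibility.

*Remark 2.* The failure in part 2 is due to the Lagrangian filter. On the same problem, every infinite run of the method of [3] has the solution as an accumulation point, whatever the matrices $B_k$.

Indeed, its filter bounds $h$, so the iterates are bounded. If there are infinitely many h-type iterations, then $h\to0$ along them by [3, Lem. 1 and its corollary]. Otherwise, all later steps are Newton steps that decrease $f=u$. Then $u_{k+1}-u_k\to0$, and (16) gives $d_k\to0$ and $u_k\to\chi(0)$.

## 6. Conclusions

Under (A1)–(A3) and the condition on inactive constraints in (M), the multiplier estimates in the method of [9] may grow at a polynomial rate. The critical exponent is $1/(3+2\xi)$ in general, and $1/3$ for runs with finitely many restorations. Some safeguard is needed even for the multipliers of the subproblems. The bound $k^{1/5}$ is admissible for all values of the constants and eventually admits any fixed multiplier.

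Two cases are left open. For $\psi(1+\xi)\le1$ and infinitely many restorations, our sufficient condition and our counterexample differ by a logarithmic factor. We have also not treated the weaker conditions on inactive constraints, with $\zeta<1$, that [9] allows.

## Appendix: Proof of Theorem 3, part 3

If $\psi(1+\xi)\le1$, step 5 may no longer force the restorations used in subsection 4.3. We force them by means of an additional filter entry.

Let $a=1$, and keep $L$ and $\rho$. Let $\bar\rho$ be the smallest dyadic radius with $\bar\rho\ge\delta^{1/3}$. Then $\rho/\bar\rho\to0$ as $\delta\to0$. Since $4q^{2/3}\le\sqrt\beta/4$, (F3) also holds for $\bar\rho$.

A stage consists of $\lfloor\delta^{-\xi}/\log^2\delta\rfloor$ phases. Each phase has a position $z^*$, and we put

$$\bar\ell_n=\phi(z^*)-3r\delta-n\rho^4/r^2,\qquad 0\le n\le\lfloor\delta^\xi\rho^{-4}\rfloor .$$

There is a constant $C_2$ with $\phi(z^*)-\bar\ell_n\le C_2\delta^\xi$.

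The first phase has $z^*=13r/8$. After each phase, we lower $z^*$ by the smallest multiple of $\delta$ that is at least $C_2\delta^\xi/r$. The total displacement is at most $C\sum_i\log^{-2}\delta_i$, which tends to zero with $\delta_1$. So we may assume $z^*\ge3r/2$ throughout. Moreover, $2r-z^*$ is always a multiple of $\delta$, and $\phi(z^*)$ drops by at least $C_2\delta^\xi$ after each phase.

A phase adds three kinds of pairs to the filter:

- one *blocking* pair, reached with radius $L\delta$;
- one *exit* pair, reached with radius $\bar\rho$;
- the *ordinary* pairs, reached with radius $\rho$, with values $\bar\ell_n$ for $n\ge1$.

The blocking pair will have $\ell\ge\bar\ell_0$. Hence, at the beginning of a phase, all earlier blocking and ordinary pairs have $\ell_j\ge\phi(z^*)$. All $\delta$-steps are acceptable by (F2). Trial points of radius at most $\rho$ are acceptable by $\theta$ to all exit pairs.

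*The blocking pair.* From $(x^R,0)$, take $\delta$-steps to $z=z^*+L\delta$. Then take an $L\delta$-step with $w_+=-\frac32z^*\delta$. This needs $|y_+|\le C/\delta$. The trial point is acceptable because $\ell_++\gamma\theta_+\le\phi(z^*)$.

At the new iterate, all radii $\Delta\ge\delta$ are compatible, and $\hat p_k(\Delta)=z^*(\Delta-\frac32\delta)$. For $\Delta\ge2\delta$, this exceeds $\kappa_\theta t_k^\psi$, and we reject these radii by vetoes. The radius $\delta$ with $y_+=0$ has $\hat p_k<0$ and is accepted by (F2). This h-type iteration adds the blocking pair, which satisfies

$$t_B\le\frac{L^2\delta^2}{4r},\qquad \bar\ell_0\le\ell_B<\phi(z^*).$$

All iterates of the present construction have $z\ge5r/4$. By (12), for the rest of the phase,

$$\text{every trial point with }\Delta\ge2L\delta\text{ and }\ell_+\ge\phi(z^*)\text{ is rejected in step 4.} \tag{19}$$

*The exit pair.* Take a $\bar\rho$-step with $y_+=0$. Then

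$$\ell_+=\phi(z^*-\delta-\bar\rho)\le\phi(z^*)-r\bar\rho,\qquad \theta_+\le C\delta^{4/3}.$$

The trial point is acceptable by $\ell$ to all blocking and ordinary pairs. It is also acceptable by $\ell$ to the exit pairs of the present stage, whose values exceed $\ell_+$ by at least $C_2\delta^\xi$. For the exit pairs of earlier stages, (F3) applies.

At the new iterate, $t_k\ge\delta^{2/3}/C$. Every compatible radius therefore satisfies $\Delta\ge\delta^{2/3}/C\ge2L\delta$. For each of them, prescribe $\ell_+=\phi(z^*)$. Since $t_+\ge\Delta^2/C$, this needs

$$|y_+|\le C\,\frac{\Delta+\bar\rho}{\Delta^2}\le\frac C\delta .$$

By (19), all compatible radii are rejected. The exit pair is added, and restoration returns $(x^R,0)$.

*The ordinary pairs.* For $n=1,\dots,\lfloor\delta^\xi\rho^{-4}\rfloor$, perform the following cycle. Take $\delta$-steps from $x^R$ to $z=z^*+\rho$; there are at least $r/(4\delta)$ of them. Then take a $\rho$-step with $\ell_+=\bar\ell_n$. This needs $|y_+|\le C\delta^\xi/\rho^2\le C/\delta$. The trial point is acceptable by $\ell$ to all blocking and ordinary pairs, since $\ell_++\gamma\theta_+\le\bar\ell_{n-1}$.

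In the next iteration, veto all compatible radii. They are rejected by (F1), (13), and (19). An ordinary pair is added, and restoration returns $(x^R,0)$.

A stage thus uses multipliers bounded by $C/\delta$, and its number of iterations is at least

$$\frac1C\cdot\frac{\delta^{-\xi}}{\log^2\delta}\cdot\delta^{-2-\xi}\cdot\delta^{-1}=\frac{\delta^{-3-2\xi}}{C\log^2\delta}.$$

In iteration $k$ of a stage $i\ge2$, we therefore have $k\ge\delta_i^{-3-2\xi}/(C\log^2\delta_i)\ge1/\delta_i$. Consequently

$$|y|\le\frac C{\delta_i}\le C\,(k\log^2k)^\alpha .$$

Since $2\alpha<1$, the right-hand side is $o(k^\alpha\log k)$. ∎
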